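\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[sc]{mathpazo}
\usepackage{fullpage,amsthm,amsmath,amssymb,framed}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\rme}{\mathrm{e}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\ZZ}{\mathsf{Z}}
\newcommand{\ZT}{\ZZ_{\mathrm{T}}}
\newcommand{\ZF}{\ZZ_{\mathrm{F}}}
\newcommand{\shP}{\textup{\#\textsf{P}}}
\newcommand{\poly}{\mathrm{poly}}
\DeclareMathOperator{\tw}{tw}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
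\DeclareMathOperator{\PM}{pm}

\title{Exactly When Spanning Tree Constrained Determinantal Point Processes are Hard to Evaluate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A spanning-tree determinantal point process (DPP) gives each spanning tree $S$ of a graph $G$ the weight $\det(\mat{A}_S)$.
Matsuoka and Ohsaka showed that its normalizing constant is \shP-hard to compute when $G$ and $\mat{A}$ have treewidth $2$.
We classify all restrictions of this kind.
For every minor-closed class of graphs and every subgraph-closed class of nonzero patterns, an explicit criterion tells whether the problem is solvable in polynomial time or is \shP-hard.
For example, it is hard on chains of triangles with matrices made of blocks of order at most $2$.
More generally, we attach a number $\kappa$ to every individual graph and pattern.
We give an exact algorithm running in time $2^{O(\kappa)}\poly$, and show that the same graph and pattern suffice to count the perfect matchings of any subcubic graph on $\Omega(\kappa)$ vertices.
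We also obtain the dichotomy for forest DPPs.
\end{abstract}

\section{Introduction}

A positive semi-definite matrix $\mat{A}$ indexed by a finite set $E$ defines a \emph{determinantal point process (DPP)}, in which a subset $S\subseteq E$ has weight $\det(\mat{A}_S)$~\cite{macchi,kt}.
The weights add up to $\det(\mat{A}+\mat{I})$, so probabilities can be computed exactly.
Once the admissible subsets are constrained, this normalizing constant may become intractable.
It remains easy to compute under a cardinality constraint~\cite{kt} and under partition constraints with boundedly many parts, but is \shP-hard under general partition constraints~\cite{celis}.

Matsuoka and Ohsaka~\cite{mo} studied constraints coming from a graph.
Throughout, $G=(V,E)$ is a connected simple graph, $\mat{A}\in\bbQ^{E\times E}$ is positive semi-definite, and $\calT$ and $\calF$ consist of the edge sets of the spanning trees and of the forests of $G$.
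The normalizing constants of the \emph{spanning-tree DPP} and the \emph{forest DPP} are
\[
\ZT(\mat{A},G)=\sum_{S\in\calT}\det(\mat{A}_S)
\quad\text{and}\quad
\ZF(\mat{A},G)=\sum_{S\in\calF}\det(\mat{A}_S).
\]
The \emph{pattern} of $\mat{A}$ is the graph formed by the pairs $\{e,f\}$ with $e\ne f$ and $A_{e,f}\neq0$, without isolated vertices.
The treewidth of $\mat{A}$ is that of its pattern, and is $0$ if $\mat{A}$ is diagonal.
We say that $\mat{A}$ \emph{fits} a graph $H$ if its pattern is isomorphic to a subgraph of $H$.

The main theorem of~\cite{mo} states that $\ZT$ is \shP-hard even if $G$ has treewidth $2$ and $\mat{A}$ is a $(0,1)$-matrix of treewidth $2$; hardness of $\ZF$ at the same treewidths follows.
That paper also gives approximation-preserving reductions from the mixed discriminant.
These are no longer evidence of hardness.
Counting the common bases of two matroids now has a fully polynomial-time randomized approximation scheme (FPRAS)~\cite{oai-bases,cl}, and Chen and Liu~\cite[Corollary~C.13]{cl} give one for the sum of $\det(\mat{A}_S)$ over the bases of any matroid, and hence for $\ZT$.

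Less is known about exact and high-precision evaluation.
A method of Brand and Pratt~\cite{bp} yields an algorithm for $\ZT$ that is single-exponential in $|V|$.
For the related sum $\sum_S\det(\mat{A}_S)\det(\mat{B}_S)$, Ohsaka and Matsuoka~\cite{om} prove fixed-parameter tractability in the larger rank and in the treewidth of the union of the two patterns, and \shP-hardness when each matrix has treewidth at most $3$.
The hardness proofs in~\cite{mo,om} build special instances, and do not locate the boundary of tractability.
The aim of this paper is to locate it.

\subsection{Our Contributions}

\paragraph{Hardness and Algorithms for Every Graph and Pattern.}
We show that the cost of evaluating $\ZT$ on a graph $G$, over the matrices that fit a graph $H$, is governed by a single number.

\begin{definition}\label{def:kappa}
Contract all bridges of $G$; the resulting graph $\hat G$ is simple and bridgeless.
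Its vertices of degree at least $3$ are \emph{junctions}.
If there is none, we declare one arbitrary vertex to be a junction.
The edges of $\hat G$ split into \emph{threads}: paths between two junctions, or cycles through one junction, that contain no other junction.
For $j\in\{2,3\}$, let $P_j$ be the path on $j$ vertices, and put
\begin{align*}
\beta_j(G)&=(\text{number of junctions})+(\text{number of threads with at least $j$ edges}),\\
\nu_j(H)&=\text{maximum number of vertex-disjoint copies of $P_j$ in $H$},\\
\kappa(G,H)&=\min\bigl\{\beta_2(G),\ \nu_2(H),\ \beta_3(G)+\nu_3(H)\bigr\}.
\end{align*}
\end{definition}

We always have $\beta_3(G)\le\beta_2(G)\le|V|$, with equality for bridgeless graphs of minimum degree at least $3$.
In contrast, $\beta_2(K_{2,k})=k+2$ and $\beta_3(K_{2,k})=2$ for $k\ge3$.

Our first theorem is a reduction in which the graph $G$ is \emph{prescribed}, so that only the matrix may be chosen.
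A graph is \emph{subcubic} if its maximum degree is at most $3$, and $\PM(B)$ is the number of perfect matchings of $B$.
An \emph{$\rme^{\epsilon}$-approximation} to $\ZZ$ is a number between $\rme^{-\epsilon}\ZZ$ and $\rme^{\epsilon}\ZZ$.

\begin{theorem}\label{thm:hard}
Given a subcubic graph $B$ on an even number $N\ge2$ of vertices and any graph $G$ with $\beta_2(G)\ge500N$, one can construct in polynomial time positive semi-definite matrices $\mat{A}^{(0)},\dots,\mat{A}^{(N)}\in\bbQ^{E\times E}$ with the following properties.
\begin{itemize}
\item Each $\mat{A}^{(i)}$ is tridiagonal in some ordering of $E$, and fits every $H$ with $\kappa(G,H)\ge500N$.
\item For $\epsilon=2^{-8N}$, the number $\PM(B)$ can be computed in polynomial time from $\rme^{\epsilon}$-approximations to the values $\ZT(\mat{A}^{(i)},G)$. The same holds with $\ZF$ in place of $\ZT$.
\end{itemize}
\end{theorem}

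Conversely, small $\kappa$ makes the problem easy.
We write $\poly$ for a polynomial in the input size.

\begin{theorem}\label{thm:alg}
Let $H$ be the pattern of $\mat{A}$.
Then $\ZT(\mat{A},G)$ can be computed exactly in deterministic time $2^{O(\kappa(G,H))}\poly$.
The same holds for $\ZF(\mat{A},G)$ if the term $\nu_2(H)$ in $\kappa(G,H)$ is replaced by $\nu_2(H)+\tw(G)$, where $\tw$ denotes treewidth.
\end{theorem}

Theorems~\ref{thm:hard} and~\ref{thm:alg} are proved in Sections~\ref{sec:hard} and~\ref{sec:alg}.

\paragraph{A Dichotomy for $\ZT$ and $\ZF$.}
For graph classes, the boundary is described by a short list of obstructions.
The \emph{$k$-chain} is a sequence of $k$ triangles in which consecutive triangles share one vertex and all other pairs are disjoint.
The \emph{$k$-windmill} consists of $k$ triangles that share one vertex and are otherwise disjoint.
Let $kP_j$ be the disjoint union of $k$ copies of $P_j$.
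For a class $\calG$ of graphs and a class $\calH$ of patterns, define the \emph{levels} by the first line that applies:
\begin{align*}
\lev(\calG)&=\begin{cases}
3&\text{if $\calG$ contains all $k$-chains, or all $k$-windmills, or all $K_{3,k}$},\\
2&\text{if $\calG$ contains all $K_{2,k}$},\\
1&\text{otherwise};
\end{cases}\\
\lev'(\calH)&=\begin{cases}
3&\text{if $\calH$ contains all $kP_3$},\\
2&\text{if $\calH$ contains all $kP_2$},\\
1&\text{otherwise}.
\end{cases}
\end{align*}

\begin{theorem}\label{thm:dich}
Let $\calG$ and $\calH$ be nonempty classes of simple graphs, closed under minors and under subgraphs, respectively.
Restrict the input to connected $G\in\calG$ and matrices $\mat{A}$ that fit a member of $\calH$.
\begin{itemize}
\item $\ZT$ is computable in polynomial time if $\lev(\calG)+\lev'(\calH)\le4$, and is \shP-hard otherwise.
\item $\ZF$ is computable in polynomial time if $\lev(\calG)+\lev'(\calH)\le4$ and $\calG$ omits some planar graph, and is \shP-hard otherwise.
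\end{itemize}
\end{theorem}

Hardness is under polynomial-time Turing reductions.
One special case gives the optimal form of the treewidth bounds in~\cite[Theorem~1 and Corollary~2]{mo}.

\begin{corollary}\label{cor:tw}
Fix integers $a,c\ge0$.
On graphs of treewidth at most $a$ and matrices of treewidth at most $c$, both $\ZT$ and $\ZF$ are \shP-hard if $a\ge2$ and $c\ge1$, and are computable in polynomial time otherwise.
Moreover, $\ZT$ is \shP-hard even if $G$ is outerplanar and $\mat{A}$ is a block-diagonal $(0,1)$-matrix with blocks of order at most $2$.
\end{corollary}

The proofs of Theorem~\ref{thm:dich} and Corollary~\ref{cor:tw} are in Sections~\ref{sec:dich} and~\ref{sec:tw}.

\begin{remark}
The two restrictions interact.
Blocks of order $2$ are hard on $K_{3,k}$ but easy on $K_{2,k}$, while tridiagonal blocks of order $3$ are hard on $K_{2,k}$.
A threshold between $P_2$ and $P_3$ also appears in the work of Darmann, Pferschy, Schauer, and Woeginger~\cite{dpsw}: finding a minimum spanning tree with conflicting pairs of edges is easy if the conflict graph is $kP_2$, and \textsf{NP}-hard if it is $kP_3$.
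\end{remark}

\paragraph{The Running Time at Every Precision.}
Theorem~\ref{thm:hard} loses only a constant factor in the instance size, so it also gives quantitative lower bounds.
We do not base these on the Exponential Time Hypothesis or its counting version, which recent preprints refute~\cite{oai-eth,ring}.
We use instead the following randomized counting form of the Satisfiability Hypothesis of Stearns and Hunt~\cite{sh}; see also~\cite{mit}.
\begin{quote}
\textbf{(\#SH)} There is no $\delta>0$ for which a bounded-error randomized algorithm counts the satisfying assignments of $3$-CNF formulas with $s$ clauses in time $2^{O(s^{1-\delta})}$.
\end{quote}

\begin{corollary}\label{cor:tight}
Consider randomized algorithms with success probability at least $\frac34$.
\begin{enumerate}
\item If $\mat{A}$ fits $H$ and $\epsilon\in(0,1)$, then an $\rme^\epsilon$-approximation to $\ZT(\mat{A},G)$ can be computed in time $2^{O(\mu)}\poly$, where $\mu=\min\{\kappa(G,H),\log_2(1/\epsilon)\}$.
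\item Let $(G_k,H_k,\epsilon_k)_{k\ge1}$ be any sequence with $\min\{\kappa(G_k,H_k),\log_2(1/\epsilon_k)\}\ge k$ such that $G_k$ can be constructed in time $2^{k^{o(1)}}$.
Assume \textup{(\#SH)} and fix $\delta\in(0,1)$.
Then no algorithm, given $k$ and a matrix $\mat{A}$ that fits $H_k$, computes an $\rme^{\epsilon_k}$-approximation to $\ZT(\mat{A},G_k)$ in time $2^{O(k^{1-\delta})}\poly$. The same holds for $\ZF$.
\end{enumerate}
\end{corollary}

Thus the exponent $\mu$ is optimal up to a factor $\mu^{o(1)}$ on every efficiently constructible family.
We do not rule out time $2^{o(\mu)}\poly$.
The proof is in Section~\ref{sec:tight}.

\paragraph{Earlier Ideas Used in the Proofs.}
From~\cite{mo} we take the rescaling that forces edges into the tree, and the interpolation that recovers $\ZT$ from $\ZF$.
Spanning trees with many leaves, and local search for them, go back to~\cite{kw,lr}.
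Eq.~\eqref{eq:Q} is a variant of the expression of the matching polynomial as an average of determinants~\cite{gg}.
Evaluating polynomials over an exterior algebra is an established technique in parameterized algorithms~\cite{bdh,ekw}, and the formula for forests in Eq.~\eqref{eq:forest} is due to Caracciolo, Jacobsen, Saleur, Sokal, and Sportiello~\cite{cjsss,css}.

\section{Proof of Theorem~\ref{thm:hard}}\label{sec:hard}

We first find many small pieces of $G$ on which a spanning tree makes independent choices.
We then use the matrix to couple these choices along the edges of $B$.

The \emph{skeleton} $\Gamma$ is the connected multigraph whose vertices are the junctions and whose edges are the threads.
Let $b$ be its number of vertices.
If $b\ge2$, all its degrees are at least $3$, where a loop counts twice.
Since $\hat G$ is simple, a loop of $\Gamma$, or a pair of parallel edges of $\Gamma$, is a cycle of length at least $3$ in $\hat G$.

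For $j\in\{2,3\}$, a \emph{$j$-packing of size $p$} is a connected minor of $G$, with parallel edges allowed, that has exactly $p$ blocks, each of which is a cycle of length $j$ or a \emph{bundle} of $j$ parallel edges.
A single vertex is a packing of size $0$, and a cycle of length $2$ is a bundle.
Contracting a block lowers the size by one.
A $3$-packing gives a $2$-packing of the same size if we contract one edge of each triangle and delete one edge of each bundle.

\begin{claim}\label{cl:pack}
For $j\in\{2,3\}$, a $j$-packing of size at least $(\beta_j(G)-1)/105$ can be found in polynomial time.
\end{claim}

\begin{proof}
We give three constructions, all starting from $\hat G$.

\emph{Construction 1.}
Contract the $b-1$ threads of a spanning tree of $\Gamma$.
Every other thread becomes a cycle through one common vertex.
Discard the cycles of length less than $j$, and shorten the others to length $j$.
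There are $\beta_j(G)-b$ threads with at least $j$ edges, so we obtain a $j$-packing of size at least $\beta_j(G)-2b+1$.

This settles the case $b=1$.
For $b\ge2$, it suffices to find a $3$-packing of size at least $b/52$, because the larger of the two sizes, $p$, then satisfies $\beta_j(G)\le p+2b\le105p$.
If $b=2$, any cycle of $\hat G$ gives such a packing.
So let $b\ge3$.
By local search, find a spanning tree $T$ of $\Gamma$ whose number $\ell$ of leaves cannot be increased by exchanging one edge.

\emph{Construction 2.}
Each leaf of $T$ selects some threads at it.
If it has a loop, it selects one loop and its edge of $T$.
Otherwise it selects three threads, including its edge of $T$.
Since $b\ge3$, no edge of $T$ joins two leaves, so each leaf selects at most two threads leading to other leaves.
These threads define a graph on the leaves in which every subgraph has average degree at most $4$.
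Greedy $5$-coloring therefore gives a set $L$ of at least $\ell/5$ leaves, no two of which are joined by a selected thread.

The threads of $T-L$ form a nonempty tree $T_0$ in $\hat G$, possibly a single vertex.
Contract $T_0$ to a vertex $z$, and keep only the threads selected by $L$.
For $v\in L$ with a loop, contract its edge of $T$ and shorten the loop to a triangle.
For any other $v\in L$, all three threads end at $z$, and we shorten them to a bundle.
The result is a $3$-packing of size $|L|\ge\ell/5$.

\emph{Construction 3.}
Call $v$ \emph{remote} if every vertex at distance at most $2$ from $v$ in $T$, including $v$, has degree $2$ in $T$.
Fewer than $2\ell$ vertices have degree other than $2$ in $T$.
The tree $T$ is a subdivision of a tree on these vertices, and each subdivided edge has at most four inner vertices that are not remote.
Hence at least $b-10\ell$ vertices are remote.

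Let $v$ be remote.
We show that every thread at $v$ outside $T$ is a loop or is parallel to an edge of $T$.
If not, it joins $v$ to a vertex $w$ at distance at least $2$ in $T$.
Let $v,x,y$ be the first three vertices of the path from $v$ to $w$ in $T$, and replace the edge $xy$ by $vw$.
Then $x$ becomes a leaf.
If $y=w$, no leaf is lost.
If $y\ne w$, then $y$ also becomes a leaf, and only $w$ can cease to be one.
Both cases contradict the choice of $T$.

Each remote vertex has degree at least $3$ in $\Gamma$, so we can pick a thread at it outside $T$.
Among the picked threads parallel to the same edge of $T$, keep only one.
At least $(b-10\ell)/2$ threads remain.
In the subgraph of $\hat G$ formed by them and $T$, each of them lies in its own block, which is a cycle of length at least $3$, and all other blocks are bridges.
Contracting the bridges and shortening the cycles gives a $3$-packing of size at least $(b-10\ell)/2$.

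If $p'$ is the larger size obtained in Constructions~2 and~3, then $b\le10\ell+2p'\le52p'$, as required.
\end{proof}

Since $G$ is connected, the branch sets of a packing can be enlarged until they cover $V$.
Let $C\subseteq E$ consist of a spanning tree of each branch set.
For a set $Y$ of edges of the packing, we then have
\begin{equation}\label{eq:pack}
C\cup Y\in\calT\iff Y\text{ has exactly one edge of each bundle and two of each triangle}.
\end{equation}

We next encode $B=(W,F)$.
Give each vertex of $B$ three \emph{ports}, and let $\Pi$ be the set of all $3N$ ports.
Assign to each edge $uv\in F$ a port of $u$ and a port of $v$, using no port twice, and call these two ports \emph{mates}.
For $t\in[0,\frac12]$, let $\mat{K}=\mat{K}(t)$ be the $\Pi\times\Pi$ matrix with $1$ on the diagonal, $t$ at each pair of mates, and $0$ elsewhere.
It is positive definite.
A \emph{transversal} is a set $Y\subseteq\Pi$ with exactly one port of each vertex.
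The minor $\det(\mat{K}_Y)$ is a product of factors $1-t^2$, one for each pair of mates in $Y$.
Expanding these products gives
\begin{equation}\label{eq:Q}
Q(t):=\sum_{Y\text{ transversal}}\det(\mat{K}(t)_Y)
=\sum_{F'\subseteq F\text{ matching}}(-t^2)^{|F'|}\,3^{N-2|F'|}.
\end{equation}
Thus $0\le Q(t)\le3^N$ on $[0,\frac12]$, the degree of $Q$ is at most $N$, and the coefficient of $t^N$ is $(-1)^{N/2}\PM(B)$.
Taking the $N$-th finite difference with step $\frac1{2N}$, we obtain
\begin{equation}\label{eq:diff}
\PM(B)=(-1)^{N/2}\,\frac{(2N)^N}{N!}\sum_{i=0}^N(-1)^i\binom Ni\,Q\Bigl(\frac{i}{2N}\Bigr).
\end{equation}

\begin{claim}\label{cl:embed}
For rational $t\in[0,\frac12]$, one can construct in polynomial time a positive semi-definite matrix $\mat{M}\in\bbQ^{E\times E}$, a set $E^*\subseteq E$, and a rational $\gamma\in(0,1]$ such that
\begin{equation}\label{eq:top}
\gamma\sum_{S\in\calT:\,|S\cap E^*|=\rho}\det(\mat{M}_S)=Q(t),\qquad\text{where }\rho=\rank(\mat{M}_{E^*}).
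\end{equation}
The matrix $\mat{M}$ is tridiagonal in some ordering of $E$, and fits every $H$ with $\kappa(G,H)\ge500N$.
\end{claim}

\begin{proof}
\emph{Case 1: $\beta_3(G)\ge250N$.}
Claim~\ref{cl:pack} gives a $3$-packing of size at least $2N$.
Hence there is one of size $N$ whose blocks are all bundles or all triangles.
Assign a block to each $v\in W$, and identify its three edges with the ports of $v$.
Let $\mat{M}$ be the direct sum of the identity on $C$, the zero matrix on $E\setminus(C\cup\Pi)$, and the following matrix on $\Pi$: $\mat{K}$ for bundles, and $\mat{K}^{-1}$ for triangles.
Put $E^*=C$, so that $\rho=|C|$.

The nonzero terms in Eq.~\eqref{eq:top} have $S=C\cup Y$ with $Y\subseteq\Pi$.
For bundles, Eq.~\eqref{eq:pack} shows that $Y$ ranges over the transversals, and we take $\gamma=1$.
For triangles, $\Pi\setminus Y$ ranges over the transversals.
Jacobi's identity gives $\det((\mat{K}^{-1})_Y)=\det(\mat{K}_{\Pi\setminus Y})/\det(\mat{K})$, and we take $\gamma=\det(\mat{K})$.

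The pattern of $\mat{M}$ is a matching with at most $3N/2$ edges.
So $\mat{M}$ fits $H$, because $\nu_2(H)\ge500N$.

\emph{Case 2: $\beta_3(G)<250N$.}
Since $\beta_2(G)\ge500N$, Claim~\ref{cl:pack} gives a $2$-packing of size $3N$.
Name its bundles $\{\pi,\pi'\}$ for $\pi\in\Pi$, and let $\Pi'$ be the set of primed edges.
The matrix
\[
\mat{J}=\begin{bmatrix}1&1&0\\1&2&1\\0&1&1\end{bmatrix}
\]
is the Gram matrix of $(1,0),(1,1),(0,1)$.
It has rank $2$, and its principal minors of order $2$ all equal $1$.
Let $\mat{M}$ be the direct sum of the identity on $C$, the matrix $\mat{K}$ on $\Pi$, a copy of $\mat{J}$ on the three primed ports of each $v\in W$, and zero on the remaining edges.
Put $E^*=C\cup\Pi'$, so that $\rho=|C|+2N$.

In a nonzero term of Eq.~\eqref{eq:top}, the set $S$ lies in $C\cup\Pi\cup\Pi'$ and contains $C$ and exactly two primed ports of each vertex.
By Eq.~\eqref{eq:pack}, such a set is a spanning tree exactly when it has one edge of each $\{\pi,\pi'\}$.
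These trees correspond bijectively to the transversals $Y=S\cap\Pi$, and $\det(\mat{M}_S)=\det(\mat{K}_Y)$.
So we take $\gamma=1$.

The pattern of $\mat{M}$ is a disjoint union of $N$ copies of $P_3$ and at most $3N/2$ copies of $P_2$.
So $\mat{M}$ fits $H$, because $\nu_3(H)\ge500N-\beta_3(G)>250N$.
\end{proof}

It remains to isolate the sum in Eq.~\eqref{eq:top}.
Let $x=\det(\mat{M}+\mat{I})/\epsilon>1$, and let $\mat{X}$ be diagonal with entries $x^2$ on $E^*$ and $x$ elsewhere.
The matrix $\mat{A}=\mat{X}\mat{M}\mat{X}$ is positive semi-definite, has the same pattern as $\mat{M}$, and satisfies
\[
\det(\mat{A}_S)=x^{2(|S|+|S\cap E^*|)}\det(\mat{M}_S).
\]
A forest $S$ has $|S|\le|V|-1$, with equality exactly for spanning trees.
If $\det(\mat{M}_S)\ne0$, then $\mat{M}_S$ is positive definite, and so $|S\cap E^*|\le\rho$.
Put $\omega=|V|-1+\rho$.
The nonzero terms with exponent $2\omega$ are those of Eq.~\eqref{eq:top}, and all other nonzero terms have exponent at most $2\omega-2$.
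The principal minors of $\mat{M}$ are nonnegative and sum to $\det(\mat{M}+\mat{I})$.
Hence, for both $\ZZ=\ZT$ and $\ZZ=\ZF$,
\begin{equation}\label{eq:close}
Q(t)\le\gamma x^{-2\omega}\,\ZZ(\mat{A},G)\le Q(t)+x^{-2}\det(\mat{M}+\mat{I})\le Q(t)+\epsilon.
\end{equation}

\begin{framed}
\begin{center}\textbf{Reduction from $\PM(B)$ to $\ZZ\in\{\ZT,\ZF\}$ on a prescribed graph $G$.}\end{center}
\begin{itemize}
\item \textbf{Step 1.} For $i=0,\dots,N$, apply Claim~\ref{cl:embed} with $t=\frac{i}{2N}$, and let $\mat{A}^{(i)}=\mat{X}\mat{M}\mat{X}$.
\item \textbf{Step 2.} Multiply the given $\rme^\epsilon$-approximation to $\ZZ(\mat{A}^{(i)},G)$ by the corresponding factor $\gamma x^{-2\omega}$, and call the result $q_i$.
\item \textbf{Step 3.} Substitute $q_i$ for $Q(\frac i{2N})$ in Eq.~\eqref{eq:diff}, and output the nearest integer.
\end{itemize}
\end{framed}

All numbers constructed have polynomially many bits.
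By Eq.~\eqref{eq:close} and $\rme^\epsilon-1\le2\epsilon$,
\[
\Bigl|q_i-Q\Bigl(\frac i{2N}\Bigr)\Bigr|\le2\epsilon(3^N+\epsilon)+\epsilon\le3^{N+1}\epsilon.
\]
Since $(2N)^N/N!\le(2\rme)^N$, the error before rounding is at most
$(2\rme)^N2^N3^{N+1}\epsilon=3(12\rme/256)^N<\frac12$.
The output is therefore $\PM(B)$.\qed

\section{Proof of Theorem~\ref{thm:alg}}\label{sec:alg}

We give one algorithm for each of the three terms in $\kappa(G,H)$.
Running the three in parallel proves the theorem.

As observed in~\cite{mo}, $\ZF(x\mat{A},G)$ is a polynomial in $x$ of degree at most $|V|-1$, and its coefficient of $x^{|V|-1}$ is $\ZT(\mat{A},G)$.
So an algorithm for $\ZF$ gives one for $\ZT$.
By interpolating at positive multiples of a common denominator (or by homogeneity, for $\ZT$), we may also assume that $\mat{A}$ is integral.
The algorithms below use no division, so they can be run modulo $\det(\mat{A}+\mat{I})+1$, which exceeds the answer.
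It therefore suffices to count arithmetic operations.

For a finite set $X$, take anticommuting generators $\bar\psi_x,\psi_x$ for $x\in X$, and put $\tau_x=\bar\psi_x\psi_x$.
Let $\Lambda[X]$ be the even part of the exterior algebra that they generate over $\bbQ$.
It is commutative and has dimension at most $4^{|X|}$, and its structure constants in the monomial basis are $0$ and $\pm1$.
For $Y\subseteq X$, let $\int_Y\colon\Lambda[X]\to\Lambda[X\setminus Y]$ extract the coefficient of $\prod_{y\in Y}\tau_y$.
Integrals over disjoint sets may be taken in any order, and a factor with no generator indexed by $Y$ may be moved outside $\int_Y$.

We need two identities.
Since $\prod_{e\in S}\bar\psi_e\psi_{\sigma(e)}=\operatorname{sgn}(\sigma)\prod_{e\in S}\tau_e$ for a permutation $\sigma$ of $S$, we have
\begin{equation}\label{eq:minor}
\det(\mat{A}_S)=\int_E\ \prod_{e,f\in E}(1+A_{e,f}\bar\psi_e\psi_f)\prod_{e\in E\setminus S}\tau_e.
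\end{equation}
Next, for an edge $d=uv$ of a multigraph with vertex set $U$, let $\phi_d=(\bar\psi_u-\bar\psi_v)(\psi_u-\psi_v)-\tau_u\tau_v$.
For every set $E'$ of its edges,
\begin{equation}\label{eq:forest}
\int_U\ \prod_{u\in U}(1+\tau_u)\prod_{d\in E'}\phi_d=
\begin{cases}1&\text{if $E'$ is a forest},\\0&\text{otherwise}.\end{cases}
\end{equation}
For simple graphs, this is the coefficient of $\prod_{d\in E'}w_d$ in~\cite[Eq.~(1.7a)]{css} at $\lambda=1$.
It extends to multigraphs because $\phi_d=0$ for a loop and $\phi_d^2=0$ for every $d$.

A \emph{representation of arity $r$} of a function $h\colon2^E\to\bbQ$ consists of a commutative $\bbQ$-algebra $R$, a linear map $\lambda\colon R\to\bbQ$, a partition of $E$ into parts $D$ of size at most $r$, and tables $h_D\colon2^D\to R$, such that
\[
h(S)=\lambda\Bigl(\prod_Dh_D(S\cap D)\Bigr)\quad\text{for all }S\subseteq E.
\]
Its \emph{dimension} is that of $R$.
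The following representations are explicit, and can be built in time polynomial in the input size and the stated bound on the dimension.

\begin{claim}\label{cl:repA}
For $j\in\{2,3\}$, the function $S\mapsto\det(\mat{A}_S)$ has a representation of arity $j-1$ and dimension at most $4^{j\nu_j(H)}$.
\end{claim}

\begin{proof}
Regard $H$ as a graph on $E$ by restoring the isolated vertices.
Greedily find a maximal family of disjoint copies of $P_j$, and let $X$ be the set of their vertices.
Then $|X|\le j\nu_j(H)$, and every component of $H-X$ has at most $j-1$ vertices.
The parts are these components and the singletons of $X$, and the algebra is $\Lambda[X]$.
For $x\in X$, put $h_{\{x\}}(\{x\})=1$ and $h_{\{x\}}(\emptyset)=\tau_x$.
For a component $D$, a set $Y\subseteq D$, and $g\in\Lambda[X]$, put
\begin{align*}
h_D(Y)&=\int_D\ \prod_{(e,f)\in(D\cup X)^2\setminus X^2}(1+A_{e,f}\bar\psi_e\psi_f)\prod_{e\in D\setminus Y}\tau_e,\\
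\lambda(g)&=\int_X g\prod_{e,f\in X}(1+A_{e,f}\bar\psi_e\psi_f).
\end{align*}
The entries of $\mat{A}$ between different components vanish.
Integrating Eq.~\eqref{eq:minor} over one component at a time, and finally over $X$, gives the required identity.
\end{proof}

\begin{claim}\label{cl:repG}
For $j\in\{2,3\}$, the indicator function of $\calF$ has a representation of arity $j-1$ and dimension at most $4^{\beta_j(G)}$.
\end{claim}

\begin{proof}
A set $S$ is a forest of $G$ if and only if the threads contained in $S$ form a forest of the skeleton $\Gamma$.
Let $U$ be the set of junctions.
Call a thread \emph{long} if it has at least $j$ edges, and \emph{short} otherwise.
Obtain $R$ from $\Lambda[U]$ by adjoining a commuting variable $z_d$ with $z_d^2=z_d$ for each long thread $d$.
Each variable doubles the dimension, so $\dim R\le4^{\beta_j(G)}$.

Every short thread $d$ is a part, with value $\phi_d$ on the whole thread and $1$ on its proper subsets.
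Every edge $e$ of a long thread $d$ is a part, with value $1$ on $\{e\}$ and $z_d$ on $\emptyset$.
Every bridge is a part, with both values $1$.
The product of the tables at $S$ is
\[
\prod_{d\text{ short},\ d\subseteq S}\phi_d\ \prod_{d\text{ long},\ d\not\subseteq S}z_d.
\]
For $g\in\Lambda[U]$ and a set $\Delta$ of long threads, define
\[
\lambda\Bigl(g\prod_{d\in\Delta}z_d\Bigr)=\int_Ug\prod_{u\in U}(1+\tau_u)\prod_{d\text{ long},\ d\notin\Delta}\phi_d.
\]
The claim follows from Eq.~\eqref{eq:forest} applied to $\Gamma$.
\end{proof}

In a representation of arity $1$, we write $a_e=h_{\{e\}}(\{e\})$ and $c_e=h_{\{e\}}(\emptyset)$.
Recall that a determinant over a commutative ring can be computed with polynomially many ring operations and no division~\cite{berkowitz}.

\paragraph{The term $\beta_2(G)$.}
Use Claim~\ref{cl:repG} with $j=2$.
By multilinearity of the determinant in its rows,
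\[
\ZF(\mat{A},G)=\lambda\Bigl(\sum_{S\subseteq E}\det(\mat{A}_S)\prod_{e\in S}a_e\prod_{e\notin S}c_e\Bigr)
=\lambda\bigl(\det(\diag(c)+\diag(a)\mat{A})\bigr).
\]
This takes time $2^{O(\beta_2(G))}\poly$.

\paragraph{The term $\beta_3(G)+\nu_3(H)$.}
Use both claims with $j=3$, and distinguish the two representations by a prime.
Working in $R\otimes R'$, we have
\[
\ZF(\mat{A},G)=(\lambda\otimes\lambda')\Bigl(\sum_{S\subseteq E}\ \prod_Dh_D(S\cap D)\otimes\prod_{D'}h'_{D'}(S\cap D')\Bigr).
\]
Form the bipartite multigraph whose vertices are the parts of the two partitions, and in which each $e\in E$ joins the two parts containing it.
Its maximum degree is at most $2$, so its components are paths and cycles.
The sum factors over these components.
View the table of a two-element part as a $2\times2$ matrix, and that of a singleton as a vector.
A cycle then contributes the trace of a product of such matrices, and a path contributes such a product between two vectors.
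This takes time $2^{O(\beta_3(G)+\nu_3(H))}\poly$.

\paragraph{The term $\nu_2(H)$.}
Use Claim~\ref{cl:repA} with $j=2$.
Let $\mat{N}$ be a signed vertex--edge incidence matrix of $G$ with one row removed.
Then
\[
\ZT(\mat{A},G)=\lambda\Bigl(\sum_{S\in\calT}\prod_{e\in S}a_e\prod_{e\notin S}c_e\Bigr)
=\lambda\left(\det\begin{bmatrix}\diag(c)&-\diag(a)\mat{N}^\top\\ \mat{N}&\mat{O}\end{bmatrix}\right).
\]
To check the second equality, treat $a_e$ and $c_e$ as indeterminates.
The determinant equals $\prod_ec_e\cdot\det(\mat{N}\diag(a_e/c_e)\mat{N}^\top)$, which is the inner sum by the weighted matrix-tree theorem.
This is an identity of integer polynomials, so it holds in $R$.
The time is $2^{O(\nu_2(H))}\poly$.

For forests, Eq.~\eqref{eq:forest} applied to $G$ gives
\[
\ZF(\mat{A},G)=\lambda\Bigl(\int_V\ \prod_{v\in V}(1+\tau_v)\prod_{e\in E}(c_e+a_e\phi_e)\Bigr),
\]
where the integrand lies in $R\otimes\Lambda[V]$.
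A tree decomposition of width $O(\tw(G))$ can be found in time $2^{O(\tw(G))}\poly$~\cite[Section~7.6]{cygan}, and yields an elimination order of the same width.
For each vertex $v$ in this order, replace the factors involving $v$ by $\int_{\{v\}}$ of their product.
Each such product involves $O(\tw(G))$ vertices, so the time is $2^{O(\nu_2(H)+\tw(G))}\poly$.\qed

\section{Proof of Theorem~\ref{thm:dich}}\label{sec:dich}

We first show that the graphs in the definition of $\lev(\calG)$ are unavoidable.

\begin{claim}\label{cl:minors}
Fix $k$.
Then $\beta_3$ is bounded on the connected graphs that have none of the $k$-chain, the $k$-windmill, and $K_{3,k}$ as a minor.
If $K_{2,k}$ is excluded as well, then $\beta_2$ is bounded.
\end{claim}

\begin{proof}
Let $G$ be such a graph.
A \emph{triangle cactus} is a connected graph all of whose blocks are triangles.
If it contains no $k$-windmill, its block--cutvertex tree has bounded degree.
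If it contains no $k$-chain, that tree has bounded diameter.
Hence there is $q\ge\max\{k,2\}$, depending only on $k$, such that every triangle cactus that is a minor of $G$ has fewer than $q$ triangles.

We use the following fact about a tree $T'$ in $\hat G$ and an integer $r\ge q$.
\begin{quote}
$(*)$ If $2r^2$ vertices outside $T'$ each have two distinct neighbors in $T'$, then $T'$ has an edge $e$ such that at least $r$ of them have neighbors in both components of $T'-e$.
\end{quote}
To prove it, associate with each of these vertices the path of $T'$ between two of its neighbors, and suppose that every edge lies on fewer than $r$ of the paths.
Root $T'$.
Repeatedly pick a remaining path whose top vertex is deepest, and remove all paths that share an edge with it, including itself.
Every removed path contains one of the at most two edges of the picked path at its top vertex.
So each round removes fewer than $2r$ paths, and we pick at least $r$ edge-disjoint paths.
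Add the corresponding vertices to $T'$, each with its two edges.
The cycle space of the resulting graph is spanned by edge-disjoint cycles, one for each added vertex, so its blocks are these cycles and bridges.
It contracts to a triangle cactus with at least $r\ge q$ triangles, a contradiction.

We now bound the $3$-packings built in the proof of Claim~\ref{cl:pack}.
Except in Construction~2, they are triangle cacti, and so have size less than $q$.
Consider $L$ and $T_0$ in Construction~2.
A leaf in $L$ with a loop gives a triangle at $z$.
A leaf with no loop, but with a selected thread of length at least $2$, can also be made to give one: shorten that thread to length $2$, shorten a second to length $1$, and discard the third.
So fewer than $q$ leaves in $L$ are of these two kinds.
Each of the others has three distinct neighbors in $T_0$, because $\hat G$ is simple.

Suppose that there are at least $32q^4$ of the latter.
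By $(*)$ with $r=4q^2$, some edge splits $T_0$ into trees $T_1$ and $T_2$ such that $4q^2$ of these leaves have neighbors in both.
Without loss of generality, $2q^2$ of those have two neighbors in $T_1$ and one in $T_2$.
Applying $(*)$ to them and $T_1$ with $r=q$, we obtain three disjoint trees and $q$ vertices adjacent to all three.
This is a $K_{3,q}$ minor, a contradiction.
Therefore $|L|<q+32q^4$, and Claim~\ref{cl:pack} gives $\beta_3(G)\le105(q+32q^4)+1$.

Finally, $\beta_2(G)-\beta_3(G)$ is the number of threads of length $2$, and none of these is a loop.
If $G$ has no $K_{2,k}$ minor, fewer than $k$ of them join any two junctions.
Hence $\beta_2(G)\le\beta_3(G)+k\beta_3(G)^2$.
\end{proof}

Suppose that $\lev(\calG)+\lev'(\calH)\le4$.
Then one of the levels is $1$, or both are $2$.
Let $j\in\{2,3\}$.
Each family in the definition of $\lev(\calG)$ increases with $k$ in the minor order.
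So if $\lev(\calG)<j$, Claim~\ref{cl:minors} shows that $\beta_j$ is bounded on the connected members of $\calG$.
If $\lev'(\calH)<j$, then $\nu_j$ is bounded on $\calH$, because $\calH$ is closed under subgraphs.
Thus one of the three terms of $\kappa$ is bounded, and Theorem~\ref{thm:alg} computes $\ZT$ in polynomial time.
If $\calG$ also omits a planar graph, its treewidth is bounded~\cite{rs}, and the same holds for $\ZF$.

Suppose next that $\lev(\calG)+\lev'(\calH)\ge5$.
If $\lev(\calG)=3$, let $G_k$ be the $k$-chain, the $k$-windmill, or $K_{3,k}$, choosing a family contained in $\calG$, and let $H_k=kP_2$.
If $\lev(\calG)=2$, let $G_k=K_{2,k}$ and $H_k=kP_3$.
In both cases $G_k\in\calG$, $H_k\in\calH$, and $\kappa(G_k,H_k)\ge k$ for $k\ge3$.
Counting perfect matchings in $3$-regular bipartite graphs is \shP-complete~\cite[Theorem~6.2]{dl}.
Theorem~\ref{thm:hard} with $G=G_{500N}$ reduces this problem to the restricted versions of both $\ZT$ and $\ZF$.

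It remains to consider $\ZF$ when $\calG$ contains all planar graphs.
Counting forests in planar graphs is \shP-hard~\cite{vw}.
The count is multiplicative over components, loops can be deleted, and parallel edges can be merged into one edge with an integer weight.
So this problem reduces to $\ZF$ on connected simple planar graphs with diagonal matrices, which fit every $H$.\qed

\section{Proof of Corollary~\ref{cor:tw}}\label{sec:tw}

The class $\calG$ of graphs of treewidth at most $a$ omits large grids.
It has level $3$ if $a\ge2$, since it then contains all $k$-chains, and level $1$ otherwise.
The class $\calH$ of patterns of treewidth at most $c$ has level $3$ if $c\ge1$, and level $1$ otherwise.
Theorem~\ref{thm:dich} gives the first assertion.

For the second, let $B$ be a $3$-regular bipartite graph with sides $W_1$ and $W_2$ of size $n$, and define ports and mates as in Section~\ref{sec:hard}.
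For each vertex of $W_1$, take a path with two \emph{auxiliary} edges and join a new vertex to its three vertices; the three new edges are the ports.
For each vertex of $W_2$, take a triangle whose edges are the ports.
Glue these $2n$ graphs together at a single vertex.
The resulting graph $G$ is outerplanar, and its spanning trees have $5n$ edges.

Let $\mat{A}$ have an all-ones block of order $2$ on each of the $3n$ pairs of mates, and a block $[1]$ on each of the $2n$ auxiliary edges.
For $|S|=5n$, the minor $\det(\mat{A}_S)$ is $1$ if $S$ has all auxiliary edges and exactly one port from each pair of mates, and is $0$ otherwise.
Such a set is a spanning tree exactly when it contains one port of each vertex of $W_1$ and misses one port of each vertex of $W_2$.
This says that the edges of $B$ whose $W_1$-port lies in $S$ form a perfect matching.
Hence $\ZT(\mat{A},G)=\PM(B)$.\qed

\section{Proof of Corollary~\ref{cor:tight}}\label{sec:tight}

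The numbers $\nu_2$ and $\nu_3$ do not increase when we pass to a subgraph.
So the algorithm of Theorem~\ref{thm:alg} takes time $2^{O(\kappa(G,H))}\poly$ whenever $\mat{A}$ fits $H$.
The FPRAS of~\cite[Corollary~C.13]{cl}, applied to the graphic matroid of $G$, takes time $\epsilon^{-O(1)}\poly$.
Running the two in parallel proves the first part.

For the second part, suppose that such an algorithm exists.
Dell, Husfeldt, Marx, Taslaman, and Wahl\'en~\cite[proof of Theorem~1.3(i) and~(ii)]{dell} give an unconditional polynomial-time Turing reduction from counting the satisfying assignments of a $3$-CNF formula with $s$ clauses to counting perfect matchings in graphs with $O(s\log s)$ edges.
We may assume that these graphs have an even number of vertices, none isolated, since otherwise the answer is $0$.

As long as there is a vertex $v$ of degree at least $4$, replace it by a path $v'uv''$, attaching two of its edges to $v'$ and the rest to $v''$.
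This preserves the number of perfect matchings, and ends with a subcubic graph $B$ on an even number $N=O(s\log s)$ of vertices.

Put $k=500N$, so that $\epsilon_k\le2^{-8N}$, and apply Theorem~\ref{thm:hard} to $B$ and $G_k$.
The resulting matrices fit $H_k$, and have size $2^{k^{o(1)}}$.
The supposed algorithm therefore provides the required approximations.
Taking the median of $O(\log s)$ runs for each query makes all answers correct with probability at least $\frac34$.
The total time is
\[
2^{O((s\log s)^{1-\delta})}\cdot2^{s^{o(1)}}\le2^{O(s^{1-\delta/2})},
\]
which contradicts (\#SH).\qed

\end{document}
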